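# A Short Proof of the Minimum Principle for Estimation and Control under Resource Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of Tottori and Kobayashi, an agent with noisy observations and a finite-dimensional memory acts optimally only if it minimizes a conditional expectation of a Hamiltonian. This expectation is determined by a Hamilton–Jacobi–Bellman (HJB) equation and a Fokker–Planck (FP) equation. Their derivations pass through a Bellman equation on probability densities, or through a cost-difference identity built from the HJB–FP system. We give a shorter proof. One application of Dynkin's formula, to the cost-to-go frozen at a single time, yields both the HJB equation and the minimum condition. We assume a finite horizon, continuous data of polynomial growth, well-posed dynamics with finite moments, and a cost-to-go whose first two state derivatives are continuous and of polynomial growth. The noise may be controlled or degenerate, and the optimal control may be discontinuous. No convexity or differentiability in the control is needed.

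## I. Introduction

An organism has to act on noisy signals, using a memory that is small, noisy, and costly to operate. Tottori and Kobayashi [1], extending their earlier framework [2,3], modeled this situation as a stochastic control problem in which each decision depends only on the current observation and the current memory. Their main result (Eq. (18), Sec. V, and Appendices A and B of Ref. [1]) is a minimum principle: the optimal decision minimizes the Hamiltonian averaged over the state, conditionally on what the agent sees. Conditions of this type go back to Fleming [4], who studied diffusions controlled through some of their current coordinates.

However, the derivations are heavier than the statement. The derivation in Ref. [1] differentiates a value functional twice with respect to a probability density. The more direct one in Ref. [3] starts from a solution of the HJB equation, establishes an identity for the difference of two costs, and then localizes that identity in time and in the observed variable.

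We replace these constructions by one expansion. Suppose that the agent uses an arbitrary control for a short time $h$ and then resumes the optimal one. Its remaining cost is a term independent of the control, plus the time integral of the expected Hamiltonian, plus $o(h)$. Started from a point, this expansion gives the HJB equation. Started from the optimal state distribution, it gives the minimum condition.

Reference [1] does not list regularity assumptions. We prove its finite-horizon result under explicit ones: continuity and polynomial growth of the data, well-posed dynamics with finite moments, and two continuous state derivatives of the cost-to-go, also of polynomial growth. These are the derivatives that appear in the Hamiltonian.

Section II reviews the earlier derivations and the ideas that we borrow. Section III states and proves the result without memory. Section IV deduces the result with memory, including the estimation problem. Section V discusses the simplification and its scope. The Appendix treats affine controls in the Linear-Quadratic-Gaussian (LQG) problem.

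## II. Earlier Derivations of the Minimum Principle

We begin by recalling three routes to the optimality condition.

The first route is dynamic programming on probability densities [1,2]. One derives a Bellman equation for the optimal cost $V(t,p)$, differentiates it in $p$, removes a term containing $\delta u^*/\delta p$ by stationarity, and restricts $\delta V/\delta p$ to the optimal trajectory. This requires two functional derivatives of $V$ and one of the minimizer.

The second route is the method of Lagrange multipliers (Ref. [1], Appendix A 4; see also Ref. [5]). It is formal, and it gives stationarity of the conditional expected Hamiltonian rather than minimality.

The third route is the simplest earlier one known to us. Lemma 1 of Ref. [3] is the identity

$$
J[u]-J[u']=\int_0^T \mathbb E_{p_t}\big[\mathcal H(t,x,u,w')-\mathcal H(t,x,u',w')\big]\,dt, \tag{1}
$$

where $p$ solves the FP equation for $u$ and $w'$ solves the HJB equation for $u'$. The minimum condition is extracted by concentrating $u-u'$ on a shrinking set, along which the density $p$ also changes. Related identities appear in reinforcement learning [6] and in recent work on controlled diffusions [7,8].

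Our proof is also a needle variation in time, and its ingredients have precedents. The closest is Lemma 2 of Ref. [3], used there to analyze a numerical method. It observes, in time-discretized form, that changing the control at one step affects neither the preceding density nor the subsequent value function. Freezing the time argument is the classical way to derive Kolmogorov's backward equation [9]. Comparison with the cost of a fixed optimal control appears in the work of Barron and Jensen [10] on deterministic control, and Bayer *et al.* [11] describe the adjoint variable as an affine majorant of the value functional. Our contribution is to arrange these ideas into a direct continuous-time proof of the whole optimality system.

## III. Observation-Based Stochastic Control

Here the agent has no memory. We set up the problem in Sec. III A, state the result in Sec. III B, and prove it in Sec. III C.

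### A. Problem Formulation

The state $x_t\in\mathbb R^{d_x}$, observation $y_t\in\mathbb R^{d_y}$, and control $u_t\in\mathbb R^{d_u}$ are described on $[0,T]$ by

$$
dx_t=b(t,x_t,u_t)\,dt+\sigma(t,x_t,u_t)\,d\omega_t,\qquad y_t\sim p_t(dy|x_t),\qquad u_t=u(t,y_t),
$$

with $x_0\sim p_0$ and a Borel function $u$. A fresh observation is drawn at every instant. As in the FP equation of Ref. [1], this means that the coefficients of the generator are averaged over the observation. For a function $\phi(t,x,a)$ of a control value $a$, write

$$
\check\phi_u(t,x):=\int\phi(t,x,u(t,y))\,p_t(dy|x).
$$

With $D:=\sigma\sigma^\top$, the state driven by $u$ is the diffusion with generator

$$
\check{\mathcal L}_{u,t}\varphi:=\check b_u(t,\cdot)\cdot\nabla\varphi+\tfrac12\operatorname{tr}\big(\check D_u(t,\cdot)\nabla^2\varphi\big).
$$

We write $\mathbb E^u_{t,\mu}$ for its expectation when $x_t\sim\mu$, and $\mathbb E^u_{t,x}$ when $\mu=\delta_x$. The objective function is

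$$
J[u]:=\mathbb E^u_{0,p_0}\Big[\int_0^T\check f_u(s,x_s)\,ds+g(x_T)\Big].
$$

Polynomial growth is always understood to be uniform in time. We call $u$ *admissible* if two conditions hold. First, its diffusion exists and is unique in law from every $(t,x)$. Second, for each $n\ge1$, both $\int|u(t,y)|^n\,p_t(dy|x)$ and $\mathbb E^u_{t,x}[\sup_s|x_s|^n]$ have polynomial growth in $x$. An admissible control $u^*$ is *optimal* if it minimizes $J$ among admissible controls. We denote the law of $x_t$ under $u^*$ by $p_t$, and the cost-to-go of $u^*$ by

$$
w(t,x):=\mathbb E^{u^*}_{t,x}\Big[\int_t^T\check f_{u^*}(s,x_s)\,ds+g(x_T)\Big]. \tag{2}
$$

Our assumptions are as follows.

- **(A1)** The functions $b,\sigma,f,g$ are continuous and have polynomial growth. The law $p_0$ has all moments, and $(t,x)\mapsto p_t(\cdot|x)$ is weakly continuous.
- **(A2)** Every smooth, compactly supported, time-independent function $u(y)$ is admissible. We call these functions *test controls*.
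- **(A3)** The functions $w,\nabla w,\nabla^2w$ exist, are continuous in $(t,x)$, and have polynomial growth.

Assumption (A2) ensures that $u^*$ has competitors. It holds, for example, if $D$ is positive definite and $b,\sigma$ grow at most linearly [12]. It also holds for degenerate noise if $b$ is Lipschitz in $(x,a)$, $\sigma=\sigma(t,x)$ is Lipschitz in $x$, both uniformly in $t$, and $y$ is a linear function of $x$ plus independent noise. In that case the averaged equation has Lipschitz coefficients.

We use two textbook facts about well-posed diffusions with locally bounded Borel coefficients (Ref. [12], Chaps. 4, 6, and 10).

*Markov property.* Such a diffusion is Markov, and its law depends measurably on the starting point. Switching from one such generator to another at a fixed time again gives a well-posed diffusion, obtained by restarting from the current state. The moment bounds carry over by conditioning, so switching between admissible controls gives an admissible control.

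*Dynkin's formula.* Let $u$ be admissible and let $\mu$ have all moments. If $\varphi\in C^2$ and its first two derivatives have polynomial growth, then taking expectations in Itô's formula gives

$$
\mathbb E^u_{t,\mu}[\varphi(x_{t+h})]=\int\varphi\,d\mu+\int_t^{t+h}\mathbb E^u_{t,\mu}\big[\check{\mathcal L}_{u,s}\varphi(x_s)\big]\,ds. \tag{3}
$$

### B. Optimal Solution

The Hamiltonian and its average over the observation are

$$
\mathcal H(t,x,a,w):=f(t,x,a)+b(t,x,a)\cdot\nabla w(t,x)+\tfrac12\operatorname{tr}\big(D(t,x,a)\nabla^2w(t,x)\big),
$$

$$
\check{\mathcal H}_u(t,x):=\mathbb E_{p_t(y|x)}\big[\mathcal H(t,x,u(t,y),w)\big].
$$

For admissible $u$, the function $\check{\mathcal H}_u$ has polynomial growth. If $u$ is also continuous, then so is $\check{\mathcal H}_u$. Indeed, along any convergent sequence $(t_n,x_n)$, the random variables inside the expectation converge in law and are bounded in $L^2$, so their means converge.

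Under the joint law $p_t(dx)\,p_t(dy|x)$, let $\nu_t$ be the law of $y$, and let $p_t(dx|y)$ be the conditional law of $x$ given $y$. When densities exist, the latter is given by Bayes' formula.

**Theorem.** *Let $u^*$ be optimal, and assume (A1)–(A3).*

*(i) The laws $p_t$ solve the FP equation in the sense of distributions, with initial value $p_0$:*

$$
\partial_tp_t=\check{\mathcal L}^\dagger_{u^*,t}\,p_t. \tag{4}
$$

*(ii) The cost-to-go satisfies $w(T,\cdot)=g$ and the HJB equation*

$$
-\partial_tw(t,x)=\mathbb E_{p_t(y|x)}\big[\mathcal H(t,x,u^*(t,y),w)\big], \tag{5}
$$

*with a right derivative in time, at every continuity point $(t,x)$ of the right-hand side with $t<T$.*

*(iii) For almost every $t$ and $\nu_t$-almost every $y$,*

$$
u^*(t,y)\in\operatorname*{arg\,min}_{a\in\mathbb R^{d_u}}\ \mathbb E_{p_t(x|y)}\big[\mathcal H(t,x,a,w)\big]. \tag{6}
$$

*If the right-hand side of Eq. (5) is continuous everywhere, for instance if $u^*$ is continuous, then $w$ is a classical $C^{1,2}$ solution and (iii) holds for every $t<T$.*

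Exceptional points cannot be avoided in general, since changing $u^*$ at a single time changes neither $J$ nor $w$.

One may also start from the HJB equation. Suppose that it has a $C^{1,2}$ solution with terminal value $g$ and the growth in (A3). Itô's formula along the diffusion driven by $u^*$ shows that this solution equals the right-hand side of Eq. (2). Such a solution is therefore unique, and its existence implies (A3).

### C. Derivation

Part (i) is Eq. (3) for $u=u^*$, initial time $0$, $\mu=p_0$, and $\varphi\in C_c^\infty$. Parts (ii) and (iii) both follow from the expansion below.

#### 1. Cost of a short deviation

Fix $t<T$, an admissible $u$, and a law $\mu$ with all moments. Start from $x_t\sim\mu$, use $u$ until time $t+h$, and use $u^*$ afterwards. By the Markov property, the expected cost from $t$ to $T$ is

$$
C_h(u,\mu):=\mathbb E^u_{t,\mu}\Big[\int_t^{t+h}\check f_u(s,x_s)\,ds+w(t+h,x_{t+h})\Big].
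$$

Applying Eq. (3) to the fixed function $\varphi=w(t+h,\cdot)$ gives, as $h\downarrow0$,

$$
\boxed{\;C_h(u,\mu)=\int w(t+h,x)\,\mu(dx)+\int_t^{t+h}\mathbb E^u_{t,\mu}\big[\check{\mathcal H}_u(s,x_s)\big]\,ds+o(h).\;} \tag{7}
$$

Indeed, the remainder divided by $h$ is exactly

$$
\int_0^1\mathbb E^u_{t,\mu}\Big[\check{\mathcal L}_{u,s}\big(w(t+h,\cdot)-w(s,\cdot)\big)(x_s)\Big]_{s=t+\theta h}\,d\theta .
$$

The expression inside the expectation tends to zero on every path, because the coefficients are bounded along the path and $\nabla w,\nabla^2w$ are continuous at $(t,x_t)$. It is bounded by a polynomial in $\sup_s|x_s|$, so dominated convergence proves Eq. (7).

#### 2. Starting from a point

Take $u=u^*$ and $\mu=\delta_x$. Then $C_h=w(t,x)$, and Eq. (7) becomes

$$
\frac{w(t,x)-w(t+h,x)}{h}=\frac1h\int_t^{t+h}\mathbb E^{u^*}_{t,x}\big[\check{\mathcal H}_{u^*}(s,x_s)\big]\,ds+o(1).
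$$

At a continuity point of $\check{\mathcal H}_{u^*}$, the right-hand side tends to $\check{\mathcal H}_{u^*}(t,x)$ by dominated convergence. This proves (ii). If $\check{\mathcal H}_{u^*}$ is continuous everywhere, then $w\in C^{1,2}$, because a continuous function with a continuous right derivative is continuously differentiable.

#### 3. Starting from the optimal distribution

Let $t<T$ be a Lebesgue point of the bounded function $s\mapsto\int\check{\mathcal H}_{u^*}(s,x)\,p_s(dx)$. Almost every $t$ qualifies, and every $t$ does if $\check{\mathcal H}_{u^*}$ is continuous.

Replacing $u^*$ by a test control $u$ on $[t,t+h)$ changes $J$ by $C_h(u,p_t)-C_h(u^*,p_t)$. This difference is nonnegative by optimality. The first term of Eq. (7) does not depend on the control, so it cancels. Divide by $h$ and let $h\downarrow0$. The continuity of $\check{\mathcal H}_u$ and the choice of $t$ give

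$$
\int\check{\mathcal H}_u(t,x)\,p_t(dx)\ \ge\ \int\check{\mathcal H}_{u^*}(t,x)\,p_t(dx).
$$

With $\ell(y,a):=\mathbb E_{p_t(x|y)}[\mathcal H(t,x,a,w)]$, this reads

$$
\int\ell(y,u(y))\,\nu_t(dy)\ \ge\ \int\ell(y,u^*(t,y))\,\nu_t(dy). \tag{8}
$$

It remains to remove the integral over $y$. Choose $k\ge1$ with $|\mathcal H|\le C(1+|x|^k+|a|^k)$. This bound and the continuity of $\mathcal H$ make the left-hand side of Eq. (8) continuous in $u\in L^k(\nu_t)$, by Vitali's convergence theorem. Test controls are dense in $L^k(\nu_t)$, so Eq. (8) holds on that whole space, which contains $u^*(t,\cdot)$.

For $a\in\mathbb Q^{d_u}$, take $u=a$ on the set $\{y:\ell(y,a)<\ell(y,u^*(t,y))\}$ and $u=u^*(t,\cdot)$ elsewhere. Equation (8) forces this set to be $\nu_t$-null. Hence, for $\nu_t$-almost every $y$, we have $\ell(y,u^*(t,y))\le\ell(y,a)$ for all rational $a$. Finally, $\ell(y,\cdot)$ is continuous whenever $\int|x|^k\,p_t(dx|y)<\infty$, which holds for $\nu_t$-almost every $y$. The inequality therefore extends to all $a$, proving (iii). ∎

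## IV. Observation-and-Memory-Based Stochastic Control

We now add the memory. We use the same enlargement of the state as Ref. [1]. Since the Theorem does not require the observation to have a density, it applies directly.

### A. Problem Formulation

The state and observation are as before. The agent also has a memory $z_t\in\mathbb R^{d_z}$ with

$$
dz_t=c(t,z_t,v_t)\,dt+\eta(t,z_t,v_t)\,d\xi_t,
$$

where $\xi$ is a Wiener process independent of $\omega$. The controls are $u_t=u(t,y_t,z_t)$ and $v_t=v(t,y_t,z_t)$, and the costs are $f(t,x,z,u,v)$ and $g(x,z)$.

This is the problem of Sec. III with state $(x,z)$, control $(u,v)$, drift $(b,c)$, noise matrix $\operatorname{diag}(\sigma,\eta)$, and observation kernel

$$
p_t(dy|x)\,\delta_z(dz').
$$

This kernel is weakly continuous whenever $p_t(dy|x)$ is. The Hamiltonian becomes

$$
\mathcal H=f+b\cdot\nabla_xw+c\cdot\nabla_zw+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2w)+\tfrac12\operatorname{tr}(\eta\eta^\top\nabla_z^2w).
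$$

### B. Optimal Solution

**Corollary.** *Let $(u^*,v^*)$ be optimal, and assume (A1)–(A3) for the enlarged problem. Then $p_t(dx,dz)$ and $w(t,x,z)$ satisfy the FP and HJB equations in the sense of the Theorem. For almost every $t$, and almost every $(y,z)$ under its law at time $t$,*

$$
(u^*,v^*)(t,y,z)\in\operatorname*{arg\,min}_{u,v}\ \mathbb E_{p_t(x|y,z)}\big[\mathcal H(t,x,z,u,v,w)\big]. \tag{9}
$$

*Proof.* The conditional law of $(x,z)$ given the observation $(y,z')$ is $p_t(dx|y,z')\,\delta_{z'}(dz)$. Substitute it into Eq. (6). ∎

The estimation problem of Ref. [1] is the case in which $b$ and $\sigma$ do not depend on $u$, and $u$ is an estimator $\hat x$. Equation (9) is then Eq. (18) of that paper. In particular, let $f=(x-\hat x)^\top Q(x-\hat x)+m(t,z,v)$ with $Q\succ O$. Only the first term of $f$ involves $\hat x$, so Eq. (9) gives $\hat x^*(t,y,z)=\mathbb E_{p_t(x|y,z)}[x]$ almost everywhere.

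Similarly, if the agent observes only the component $z$ of a general controlled diffusion $(x,z)$, the Theorem gives Theorem 1 of Ref. [3] under (A1)–(A3).

## V. Discussion

The proof rests on the fact that the first term of Eq. (7) does not depend on the control. The only auxiliary function is the cost-to-go of one fixed control. Thus the value functional on densities, its Bellman equation, and all the functional derivatives of Ref. [1] disappear.

Three parts of the route through Eq. (1) also disappear.

First, the HJB equation is no longer an input. The proof of the minimum condition uses neither that equation nor any time derivative of $w$. The equation is instead a second consequence of the same expansion.

Second, there is no family of perturbed densities whose convergence must be justified. For each test control, every $h$ in Eq. (7) refers to the same diffusion, and the limit uses only its path continuity and moments.

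Third, no neighborhood in the observation space is shrunk. The minimization over each $y$ takes place at a fixed time, after the dynamics has been eliminated. This is why singular observations, such as the memory itself, need no separate treatment.

Like the result of Ref. [1], the Theorem is a necessary condition. We do not prove that an optimal control exists, and the regularity (A3) is an assumption. The infinite-horizon computations and the numerically observed phase transitions of Ref. [1] are outside the scope of this paper.

## Appendix: Linear-Quadratic-Gaussian Problem

This appendix is not needed for the Theorem. It verifies (A1)–(A3) for affine controls in the finite-horizon LQG problem, and shows that for these controls Eq. (6) is equivalent to the equations in Appendix C of Ref. [1]. We do not claim that the global optimum is affine.

### 1. Problem Formulation

Let $b=Ax+Ba$, let $\sigma$ be constant, let $y\sim\mathcal N(Hx,E)$, and let $p_0$ be Gaussian. The costs are

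$$
f=x^\top Qx-2x^\top Sa+a^\top Ra,\qquad g=x^\top Px,
$$

with $R\succ O$, $P\succeq O$, and $Q-SR^{-1}S^\top\succeq O$. Under these conditions, the Riccati equation

$$
-\dot\Psi=Q+A^\top\Psi+\Psi A-MR^{-1}M^\top,\qquad M:=\Psi B-S,\qquad\Psi(T)=P,
$$

has a unique symmetric solution on $[0,T]$ (Ref. [13], Chap. 6).

An affine control with continuous coefficients can be written as $u(t,y)=\bar u(t)+L(t)(y-H\mu(t))$, where $\mu$ is the mean of the state it drives. The averaged dynamics is linear, so $u$ is admissible and the state has law $\mathcal N(\mu,\Sigma)$, with

$$
\dot\mu=A\mu+B\bar u,\qquad\dot\Sigma=\sigma\sigma^\top+(A+BLH)\Sigma+\Sigma(A+BLH)^\top .
$$

By variation of constants, its cost-to-go is quadratic in $x$ with $C^1$ coefficients. This gives (A3). Assumption (A1) is immediate, and (A2) follows from the Lipschitz criterion in Sec. III A.

We assume that $E+H\Sigma H^\top$ is invertible on $[0,T]$, and put $K:=\Sigma H^\top(E+H\Sigma H^\top)^{-1}$.

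### 2. Solution of the Minimum Condition

**Proposition.** *In this setting, an affine control with continuous coefficients satisfies Eq. (6), with its own state law and cost-to-go, if and only if*

$$
\bar u=-R^{-1}M^\top\mu,\qquad L=-R^{-1}N^\top K,
$$

*where $N:=\Pi B-S$ and $\Pi$ is a symmetric solution of*

$$
-\dot\Pi=Q+A^\top\Pi+\Pi A-NR^{-1}N^\top+(I-KH)^\top NR^{-1}N^\top(I-KH),\qquad\Pi(T)=P. \tag{10}
$$

### 3. Derivation

Write the cost-to-go as $w=(x-\mu)^\top\Pi(x-\mu)+2\lambda^\top(x-\mu)+\beta$, with $\Pi$ symmetric. Then $\Pi(T)=P$ and $\lambda(T)=P\mu(T)$. The proof of Eq. (5) did not use optimality, so that equation holds for $w$. Its quadratic and linear terms in $x-\mu$ give

$$
-\dot\Pi=Q+A^\top\Pi+\Pi A+NLH+(NLH)^\top+(LH)^\top RLH, \tag{11}
$$

$$
-\dot\lambda=Q\mu-S\bar u+A^\top\lambda+(LH)^\top r,\qquad r:=R\bar u+B^\top\lambda-S^\top\mu .
$$

Since $\mathbb E_{p_t(x|y)}[x]=\mu+K(y-H\mu)$, the unique minimizer in Eq. (6) is

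$$
-R^{-1}\big(B^\top\lambda-S^\top\mu+N^\top K(y-H\mu)\big).
$$

The law of $y$ is nondegenerate and all coefficients are continuous. Hence Eq. (6) is equivalent to the two identities $L=-R^{-1}N^\top K$ and $r=0$ on $[0,T]$.

Substituting the first identity into Eq. (11) gives Eq. (10). Conversely, suppose that $L$ is formed from a symmetric solution of Eq. (10). That solution then satisfies Eq. (11), which is linear for given $L$, so it equals the quadratic coefficient of $w$.

For the second identity, put $e:=\lambda-\Psi\mu$ and $q:=\bar u+R^{-1}M^\top\mu$. The equations for $\lambda$, $\Psi$, and $\mu$ give

$$
r=Rq+B^\top e,\qquad-\dot e=A^\top e+Mq+(LH)^\top r,\qquad e(T)=0 .
$$

If either $r$ or $q$ vanishes identically, the other is linear in $e$. The equation for $e$ is then linear and homogeneous, so $e=0$ and both vanish. Therefore $r=0$ is equivalent to $\bar u=-R^{-1}M^\top\mu$. ∎
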